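\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Entanglement-Assisted Empirical Coordination with Multiple Descriptions: The Binary Symmetric Region Without Excess Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study empirical coordination with multiple descriptions when the encoder and the decoder share entanglement, while the source, the descriptions and the actions stay classical. For finite alphabets we prove an inner bound that extends the Zhang--Berger bound. For a uniform binary source, a binary symmetric target and no excess sum rate, we determine the assisted region exactly, for any number $L$ of descriptions and all loss patterns. For example, $n$ fair bits can be split into $L$ packets of $n/L+o(n)$ bits so that, for every $k$, any $k$ packets give the asymptotic bit error rate $(1-\sqrt{k/L})/2$. If at least two rates are positive, no Pareto-optimal point of this region is achievable without entanglement. For two half-rate descriptions that together recover the source, entanglement lowers the optimal side error rate from $0.207$ to $\sin^2(\pi/8)\approx0.146$.
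\end{abstract}

\section{Introduction}

Nodes that coordinate over a packet network must act even when some packets are lost. Redundancy protects against losses, but it is wasted when everything arrives. A basic question is therefore how gracefully coordination can degrade when the packets carry no redundancy at all.

In this paper, we show that the answer depends on whether the two nodes share entanglement. For a uniform binary source and a binary symmetric target, we find the answer with entanglement exactly.

The \emph{multiple description problem} goes back to \cite{wolf}. The standard inner bounds are those of El Gamal and Cover \cite{egc} and Zhang and Berger \cite{zb}, extended to many descriptions in \cite{vkg}. The Zhang--Berger bound was recently shown not to be tight in general \cite{bcl}. For two descriptions, Ozarow \cite{ozarow} solved the quadratic Gaussian case. Ahlswede \cite{ahlswede} solved the case of \emph{no excess rate}, in which the sum rate is the point-to-point minimum. The best-known instance splits $n$ fair bits into two descriptions of $n/2$ bits that together recover the source. Berger and Zhang \cite{bz} proved that the least error rate attainable from each description alone is then $(\sqrt2-1)/2\approx0.207$.

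\emph{Empirical coordination} \cite{cpc} asks that the joint type of the actions approach a target distribution. Mylonakis, Stavrou and Skoglund allowed a tolerance in total variation \cite{mss1}, and in \cite{mss2} they posed the problem with two descriptions. They obtained inner bounds of the El Gamal--Cover and Zhang--Berger types, without a converse. Coordination of quantum states is studied in \cite{natur}. For classical tasks, entanglement is known to help in zero-error coding \cite{briet}, in a single use of a noiseless channel \cite{fw}, and on multiple access channels \cite{leditzky,yao}. It does not lower the asymptotic rate of a single description, and we know of no earlier study of its effect on multiple descriptions.

We start from a feature of the model in \cite{mss2}: one decoder faces several possible loss patterns, and only one pattern occurs. The converses in \cite{ahlswede,bz} treat the outputs for different patterns as jointly distributed. A decoder that holds a quantum system can instead use incompatible measurements. In the example above, our descriptions index two sign sequences $a^n$ and $b^n$. The encoder steers the decoder's $i$th qubit to the Bloch vector $x_i(a_ie_1+b_ie_2)/\sqrt2$, where $x_i=\pm1$ and $e_1,e_2$ are orthonormal. With both descriptions, the decoder knows the axis and reads $x_i$. With one, it measures along $a_ie_1$ or $b_ie_2$ and errs with probability $\sin^2(\pi/8)$. We prove that half a bit per symbol in each description suffices for the steering, and that no entangled code does better. The same approach settles any number of descriptions, with any split of the minimum sum rate.

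Several ingredients are borrowed. Anticommuting observables are used as in Tsirelson's work \cite{tsirelson} and in random access codes \cite{antv,ckks}. The encoder is a form of measurement compression \cite{winter}, analyzed with the mean-zero decomposition of \cite{cgb,cw}. The converse uses a noisy copy of the source, as in \cite{ozarow,ssc}. Its weak-signal limit resembles the derivations of Tsirelson's bound from information causality \cite{ic,mp}.

\section{Definitions}

Alphabets are finite, quantum systems are finite-dimensional, and logarithms are natural. The source $X^n$ is i.i.d.\ with probability mass function (PMF) $p_0$, and the target is $p_0p_{Y|X}$. We write $P_{x^n,y^n}$ for the joint type and $\|\cdot\|_{TV}$ for half the $\ell_1$ norm. There are $L\ge2$ descriptions, and $S\subseteq[L]=\{1,\dots,L\}$ denotes the set that arrives. For a vector $v$, put $v_S=(v_l)_{l\in S}$ and $v(S)=\sum_{l\in S}v_l$.

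The identity matrix is $\Id$. We write $\tau$ for the trace divided by the dimension, and $\|B\|_\alpha=(\tau|B|^\alpha)^{1/\alpha}$. A \emph{measurement} is a finite family of positive semidefinite matrices with sum $\Id$.

\begin{definition}[Coordination code]
An \emph{assisted code} of length $n$ consists of:
\begin{itemize}
\item a state $\Psi$ on $Q'Q$, independent of $X^n$, where the encoder holds $Q'$ and the decoder holds $Q$;
\item for each $x^n$, a measurement $\{E_{m|x^n}\}_m$ on $Q'$, with outcomes $m\in[N_1]\times\dots\times[N_L]$;
\item for each $S\neq\emptyset$ and each $m_S$, a measurement $\{\Lambda^S_{y^n|m_S}\}_{y^n}$ on $Q$.
\end{itemize}
Given $x^n$ and $S$, the descriptions $M$ and the action $Y_S^n$ have the PMF $\tr[\Psi(E_{m|x^n}\otimes\Lambda^S_{y^n|m_S})]$.

In an \emph{unassisted code}, $M$ is a function of $(X^n,W)$ and $Y_S^n$ is a function of $(M_S,W)$, where $W$ is shared randomness independent of $X^n$.
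\end{definition}

\begin{definition}[Achievability]
Rates $R_l\ge0$ and tolerances $\Delta_S\ge0$ are \emph{achievable with entanglement} if some sequence of assisted codes satisfies
\begin{align*}
\limsup_{n\to\infty}\tfrac1n\log N_l&\le R_l,\\
\limsup_{n\to\infty}\E\|P_{X^n,Y_S^n}-p_0p_{Y|X}\|_{TV}&\le\Delta_S
\end{align*}
for all $l$ and all $S\ne\emptyset$. They are \emph{achievable without entanglement} if the codes can be taken unassisted.
\end{definition}

\begin{definition}[Test ensemble]
A test ensemble of dimension $d$ consists of:
\begin{itemize}
\item a channel $p_{U|X}$ and PMFs $\pi_l(a_l|u)$, $l\in[L]$;
\item positive semidefinite $d\times d$ matrices $K_{x,u}(a)$, where $a=(a_1,\dots,a_L)$, such that for all $x,u$,
\begin{equation}\label{eq:norm}
\sum_a\prod_l\pi_l(a_l|u)\,K_{x,u}(a)=\Id;
\end{equation}
\item measurements $\{\Lambda^S_{y|u,a_S}\}_y$ on $\mathbb C^d$.
\end{itemize}
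Let $(X,U,A)\sim p_0p_{U|X}\prod_l\pi_l$. Let $K^S_{x,u}(a_S)$ be the average of $K_{x,u}(a)$ over $a_l\sim\pi_l(\cdot|u)$, $l\notin S$. Define
\begin{align*}
q_S(y|x,u)&=\E\big[\tau\big(K^S_{x,u}(A_S)\Lambda^S_{y|u,A_S}\big)\,\big|\,U=u\big],\\
q_S(y|x)&=\textstyle\sum_up_{U|X}(u|x)\,q_S(y|x,u),\\
\Theta_S&=\E\,\tau\big(K^S_{X,U}(A_S)\log K^S_{X,U}(A_S)\big).
\end{align*}
By \eqref{eq:norm}, $q_S$ is a channel. Since $v\log v\ge v-1$, we also have $\Theta_S\ge0$.
\end{definition}

\begin{definition}[Binary symmetric problem]
Here $X$ is uniform on $\{\pm1\}$ and $p_{Y|X}$ is the binary symmetric channel with crossover probability $\theta\in[0,1/2]$. Put
\begin{equation*}
s_S=\big(\max\{1-2\theta-2\Delta_S,\,0\}\big)^2 .
\end{equation*}
With $h$ the binary entropy function, define for $s\in[0,1]$
\begin{equation*}
\varphi(s)=\log2-h\Big(\frac{1-\sqrt s}{2}\Big)=\sum_{j\ge1}\frac{s^j}{2j(2j-1)} .
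\end{equation*}
This function is convex and strictly increasing, so its inverse $\psi:[0,\log2]\to[0,1]$ is concave. We say that there is \emph{no excess rate} if $R([L])=\varphi(s_{[L]})$.
\end{definition}

Thus $s_S$ is the squared correlation between source and action that the tolerance $\Delta_S$ demands. No sum rate below $\varphi(s_{[L]})$ is achievable, even with entanglement; see \eqref{eq:cut}. The case $\theta=0$ is multiple description coding of fair bits with Hamming distortions $\Delta_S$.

\section{Main Results}

We first give an inner bound for every source and target. The theorems are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{th:inner}
Suppose that a test ensemble of dimension $d$ satisfies, for all $S\ne\emptyset$,
\begin{align*}
\|p_0q_S-p_0p_{Y|X}\|_{TV}&\le\Delta_S,\\
|S|\,I(X;U)+\Theta_S&\le R(S).
\end{align*}
Then the rates and tolerances are achievable with entanglement, using one maximally entangled pair of dimension $d$ per source symbol.
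\end{theorem}

For $d=1$, take any PMF $p(x,u,a)$ with marginal $p_0$, and put $\pi_l=p(a_l|u)$ and $K=p(a|x,u)/\prod_l\pi_l$. Then
\begin{equation*}
\Theta_S=\sum_{l\in S}H(A_l|U)-H(A_S|X,U),
\end{equation*}
with entropies computed under $p$. For $L=2$ this is the Zhang--Berger bound. Since the refinement layer can be removed \cite{wang}, it contains both bounds of \cite{mss2}.

Our main result is that noncommuting matrices make the bound tight in the binary symmetric problem without excess rate.

\begin{theorem}\label{th:exact}
In the binary symmetric problem with no excess rate, the rates and tolerances are achievable with entanglement if and only if there are $w_1,\dots,w_L\ge0$ such that
\begin{equation}\label{eq:region}
s_S\le w(S)\le\psi\big(R(S)\big)\quad\text{for all }S\ne\emptyset.
\end{equation}
In that case $\lfloor L/2\rfloor$ maximally entangled qubit pairs per source symbol suffice.
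\end{theorem}

Taking $S=[L]$ in \eqref{eq:region} forces $w([L])=s_{[L]}$. In two cases the weights are easily eliminated.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:exact}:
\begin{enumerate}
\item[(a)] For $L=2$, condition \eqref{eq:region} is equivalent to
\begin{equation*}
R_1\ge\varphi(s_1),\quad R_2\ge\varphi(s_2),\quad s_1+s_2\le s_{12}.
\end{equation*}
\item[(b)] If the rates are equal and $\Delta_S$ depends only on $|S|$, it is equivalent to $s_S\le\frac{|S|}{L}s_{[L]}$ for all $S\neq\emptyset$.
\end{enumerate}
\end{corollary}

For (a), we need $w_l\in[s_l,\psi(R_l)]$ with sum $s_{12}$, and concavity already gives $\psi(R_1)+\psi(R_2)\ge s_{12}$. For (b), necessity follows by averaging \eqref{eq:region} over the sets of a given size. Sufficiency follows from concavity with $w_l=s_{[L]}/L$.

With $\theta=\Delta_{[L]}=0$, part (b) says that the least error rate guaranteed by $k$ out of $L$ descriptions is
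\begin{equation*}
\tfrac12\big(1-\sqrt{k/L}\big),
\end{equation*}
and that one sequence of codes attains it for all $k$. For $L=2$ and $k=1$ this is $\sin^2(\pi/8)\approx0.146$. It lies strictly between the point-to-point bound $0.110$ and the unassisted optimum $0.207$ of \cite{bz}.

Part (a) has the form of Ozarow's region without excess rate for a unit-variance Gaussian source \cite{ozarow}. There $s$ is one minus the mean squared error, and $-\frac12\log(1-s)$ replaces $\varphi(s)$. With entanglement, the squared correlations of a binary source therefore add as those of a Gaussian source do. Without entanglement they cannot.

\begin{theorem}\label{th:classical}
In the binary symmetric problem with no excess rate, suppose that the rates and tolerances are achievable without entanglement. Let $S_1,\dots,S_r$, $r\ge2$, be disjoint nonempty sets with all $s_{S_j}>0$. Then
\begin{align}
\sum_js_{S_j}&<s_{[L]},\label{eq:strict}\\
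\min_js_{S_j}&\le\Big(\sqrt{\tfrac2\pi}+\tfrac2{\sqrt r}\Big)^2\,\frac{s_{[L]}}{r}.\label{eq:pi}
\end{align}
\end{theorem}

To compare the two regions, fix the rates and $\Delta_{[L]}$, with no excess rate and at least two positive rates. By Theorem~\ref{th:exact}, every Pareto-optimal assisted tolerance vector has $s_S=w(S)$ for all $S$. Since $w_l\le\psi(R_l)<w([L])$ for each $l$, at least two weights are positive. The corresponding singletons violate \eqref{eq:strict}. Hence \emph{every} Pareto-optimal point needs entanglement.

For many descriptions of equal rate, \eqref{eq:pi} quantifies the gap. Entanglement multiplies the squared correlation guaranteed by one description by at least $\pi/2-o(1)$ as $L\to\infty$.

We do not determine the assisted region with excess rate, or for other sources and targets. There, Theorem~\ref{th:inner} is only an inner bound.

\section{Proofs}\label{sec:proofs}

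\subsection{Proof of Theorem \ref{th:inner}}

\begin{itemize}
\item \textit{Setup:} Fix $\epsilon>0$. By the point-to-point coordination theorem \cite{cpc}, for large $n$ there are maps $x^n\mapsto u^n$ with at most $e^{n(I(X;U)+\epsilon)}$ values such that $P_{X^n,U^n}\to p_0p_{U|X}$ in probability. Put
\begin{equation*}
N'_l=\big\lceil e^{n(R_l-I(X;U)+\epsilon)}\big\rceil,\qquad N'_S=\prod_{l\in S}N'_l,
\end{equation*}
and $N'=N'_{[L]}$. By assumption, for $S\ne\emptyset$,
\begin{equation}\label{eq:size}
\log N'_S\ge n(\Theta_S+\epsilon).
\end{equation}

\item \textit{Codebook design:} For each value $u^n$ of the map, each $l$ and each $m_l\in[N'_l]$, draw a word $a_l^n(m_l)$ from $\prod_i\pi_l(\cdot|u_i)$. All words are drawn independently. We suppress their dependence on $u^n$.

\item \textit{Encoder design:} Given $x^n$, compute $u^n$ and set
\begin{align*}
K(m)&=\bigotimes_{i=1}^nK_{x_i,u_i}\big(a_{1,i}(m_1),\dots,a_{L,i}(m_L)\big),\\
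G&=\frac1{N'}\sum_mK(m).
\end{align*}
Let $\Pi$ project onto the support of $G$, and take inverses on that support. Define
\begin{equation*}
B_m=\big(K(m)/N'\big)^{1/2},\qquad C_m=B_mG^{-1/2}.
\end{equation*}
Add an outcome $0$ with $B_0=0$ and $C_0=\Id-\Pi$. The matrices $E_m=C_m^\dagger C_m$, including $E_0$, sum to $\Id$.

The encoder applies the transposed measurement $\{E_m^{\mathsf T}\}$ to its halves of the $n$ pairs. It replaces the outcome $0$ by $(1,\dots,1)$. Description $l$ consists of $m_l$ and the index of $u^n$, so its rate is at most $R_l+2\epsilon+o(1)$.

\item \textit{Decoder design:} Given $u^n$ and $m_S$, the decoder knows the words $a_l^n(m_l)$, $l\in S$. It applies
\begin{equation*}
\Lambda^S_{y^n|m_S}=\bigotimes_{i=1}^n\Lambda^S_{y_i|u_i,a_{S,i}(m_S)}.
\end{equation*}
Because the state is maximally entangled, the outcomes $(m,y^n)$ have probability $\tau(E_m\Lambda^S_{y^n|m_S})$.

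\item \textit{Performance analysis:} We first show that $\eta=\|G-\Id\|_1$ is small. For $1<\alpha\le2$, put
\begin{equation*}
\kappa_S(x,u)=\E\big[\tau\big(K^S_{x,u}(A_S)^\alpha\big)\,\big|\,U=u\big].
\end{equation*}
For fixed $x^n$, the mean of $K(m)$ over the codebook is $\Id$, by \eqref{eq:norm}. Its partial averages are tensor products of the matrices $K^S_{x_i,u_i}$. Lemma~\ref{lem:cover} (in the Appendix) therefore gives
\begin{equation}\label{eq:eta}
\E\eta\le\sum_{S\ne\emptyset}4^{|S|}\Big((N'_S)^{1-\alpha}\prod_{i}\kappa_S(x_i,u_i)\Big)^{1/\alpha}.
\end{equation}
At $\alpha=1$ we have $\kappa_S=1$, and differentiation shows that $\E\log\kappa_S(X,U)/(\alpha-1)\to\Theta_S$ as $\alpha\downarrow1$. Fix $\alpha$ so that this ratio is below $\Theta_S+\epsilon/2$ for all $S$. Let $\mathcal T_n$ be the set of $x^n$ such that, for all $S\neq\emptyset$,
\begin{equation*}
\sum_i\log\kappa_S(x_i,u_i)\le n(\alpha-1)(\Theta_S+\epsilon/2).
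\end{equation*}
Convergence of the joint type gives $\Pr(X^n\in\mathcal T_n)\to1$. By \eqref{eq:size} and \eqref{eq:eta}, $\E\eta\to0$ uniformly on $\mathcal T_n$.

Next we compare $E_m$ with $B_m^2$. Put $F_m=C_m-B_m$. Summing over all outcomes, including $0$,
\begin{align*}
\sum_m\|F_m\|_2^2&=\tau(\Pi-2G^{1/2}+G)+\tau(\Id-\Pi)\\
&=\tau\big((\Id-G^{1/2})^2\big)\le\eta,
\end{align*}
since $(1-\sqrt v)^2\le|1-v|$ for $v\ge0$. Also
\begin{equation*}
E_m-B_m^2=C_m^\dagger F_m+F_m^\dagger C_m-F_m^\dagger F_m
\end{equation*}
and $\sum_m\|C_m\|_2^2=1$. The H\"older and Cauchy--Schwarz inequalities yield
\begin{equation*}
\sum_m\|E_m-B_m^2\|_1\le2\sqrt\eta+\eta.
\end{equation*}
For a Hermitian $F$ and a measurement $\{\Lambda_y\}$, we have $\sum_y|\tau(F\Lambda_y)|\le\|F\|_1$. So, given $x^n$ and the codebook, the law of $Y_S^n$ is within $2\sqrt\eta+\eta$ in $\ell_1$ of the measure
\begin{equation*}
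y^n\mapsto\frac1{N'}\sum_{m\neq0}\tau\big(K(m)\Lambda^S_{y^n|m_S}\big).
\end{equation*}
The codebook average of this measure is exactly $\prod_iq_S(y_i|x_i,u_i)$. Hence, averaged over the codebook, $Y_S^n$ is within $o(1)$ in total variation of the output of this memoryless channel, uniformly on $\mathcal T_n$. The law of large numbers gives
\begin{equation*}
\sum_{S\ne\emptyset}\E\|P_{X^n,Y_S^n}-p_0q_S\|_{TV}\to0.
\end{equation*}
For each $n$, choose a codebook for which this sum is at most its average. By the triangle inequality, these codes meet all the tolerances at once. Letting $\epsilon\to0$ along a diagonal sequence proves the theorem.\hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Theorem \ref{th:exact}}

\begin{itemize}
\item \textit{Achievability:} Let $w$ satisfy \eqref{eq:region}, so that $w([L])\le1$. The Jordan--Wigner construction gives pairwise anticommuting, traceless Hermitian matrices $\gamma_1,\dots,\gamma_L$ of dimension $2^{\lfloor L/2\rfloor}$ with $\gamma_l^2=\Id$. For $L\le3$ these are Pauli matrices. Take $U$ constant and each $A_l$ uniform on $\{\pm1\}$. Put
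\begin{equation*}
\Gamma_S=\sum_{l\in S}\sqrt{w_l}\,a_l\gamma_l,\qquad K_x(a)=\Id+x\Gamma_{[L]}.
\end{equation*}
Anticommutation gives $\Gamma_S^2=w(S)\Id$. Thus $K_x(a)\ge0$, and \eqref{eq:norm} holds. The matrix $K_x^S=\Id+x\Gamma_S$ has the eigenvalues $1\pm\sqrt{w(S)}$ with equal multiplicities, so
\begin{equation*}
\Theta_S=\varphi\big(w(S)\big)\le R(S).
\end{equation*}
For $y=\pm1$, let
\begin{equation*}
\Lambda^S_{y|a_S}=\frac12\Big(\Id+y\,\frac{\sqrt{s_S}}{w(S)}\,\Gamma_S\Big),
\end{equation*}
or $\Id/2$ if $w(S)=0$. This is a measurement because $s_S\le w(S)$. It gives $q_S(y|x)=(1+xy\sqrt{s_S})/2$, the binary symmetric channel with crossover probability $\min\{\theta+\Delta_S,1/2\}$. Hence $p_0q_S$ is within $\Delta_S$ of the target, and Theorem~\ref{th:inner} applies.

\item \textit{Setup for the converse:} Take assisted codes that achieve the given rates and tolerances. Put $\rho_S=\frac1n\sum_i\E[X_iY_{S,i}]$. The distance of a joint type from the target is at least its frequency of disagreements minus $\theta$. Therefore
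\begin{equation}\label{eq:corr}
\liminf_n\rho_S\ge1-2\theta-2\Delta_S,
\end{equation}
and so $\liminf_n\rho_S^2\ge s_S$.

Fix $t\in(0,1]$. Obtain $Z^n$ by multiplying the symbols of $X^n$ by i.i.d.\ signs of mean $t$, independent of everything else. We evaluate entropies after encoding and before decoding. Since $\sum_mE_{m|x^n}=\Id$, the system $Q$ alone is independent of $(X^n,Z^n)$. Hence
\begin{align}
f_{n,t}(S)&\triangleq\tfrac1nI(Z^n;M_SQ)\nonumber\\
&=\tfrac1nH(M_S|Q)-\tfrac1nH(M_S|QZ^n).\label{eq:f}
\end{align}

\item \textit{Lower bound:} Data processing and the independence of the $Z_i$ give $nf_{n,t}(S)\ge\sum_iI(Z_i;Y_{S,i})$. We have $\E[Z_iY_{S,i}]=t\,\E[X_iY_{S,i}]$. By Fano's inequality and the convexity of $v\mapsto\varphi(v^2)$,
\begin{equation}\label{eq:lower}
f_{n,t}(S)\ge\varphi(t^2\rho_S^2)\ge\varphi(t^2s_S)-o(1).
\end{equation}

\item \textit{Supermodularity:} The conditional entropy of a classical variable is nonnegative. So \eqref{eq:f} and \eqref{eq:lower} at $t=1$ give
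\begin{align}
R(S)+o(1)&\ge\tfrac1nH(M_S|Q)\nonumber\\
&\ge f_{n,1}(S)\ge\varphi(s_S)-o(1).\label{eq:cut}
\end{align}
As there is no excess rate, $\frac1nH(M|Q)\to R([L])$. Moreover, $H(M_S|Q)\ge H(M|Q)-\sum_{l\notin S}\log N_l$. It follows that
\begin{equation}\label{eq:modular}
\tfrac1nH(M_S|Q)\to R(S)\quad\text{for every }S.
\end{equation}
The limit is additive in $S$. By strong subadditivity, $S\mapsto H(M_S|QZ^n)$ is submodular. Let $f_t$ be a limit point of the bounded sequence of vectors $f_{n,t}$. By \eqref{eq:f}, $f_t$ is supermodular and $f_t(\emptyset)=0$.

\item \textit{Upper bound:} Lemma~\ref{lem:mgl} (in the Appendix), applied to the system $M_SQ$, gives $f_{n,t}(S)\le\varphi(t^2)\psi(f_{n,1}(S))$. Together with \eqref{eq:lower} and \eqref{eq:cut}, this yields
\begin{equation*}
\frac{\varphi(t^2s_S)}{\varphi(t^2)}\le\frac{f_t(S)}{\varphi(t^2)}\le\psi\big(R(S)\big).
\end{equation*}
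As $t\to0$, the left side tends to $s_S$. Let $g$ be a limit point of $f_t/\varphi(t^2)$. Then $g$ is supermodular, $g(\emptyset)=0$, and
\begin{equation*}
s_S\le g(S)\le\psi\big(R(S)\big).
\end{equation*}

\item \textit{Choice of the weights:} The function $S\mapsto\psi(R(S))$ is submodular, since $\psi$ is concave and the rates are nonnegative. It vanishes at $\emptyset$. Lemma~\ref{lem:frank} (in the Appendix) gives $w\in\mathbb R^L$ with $g(S)\le w(S)\le\psi(R(S))$ for all $S$. In particular $w_l\ge g(\{l\})\ge0$, and \eqref{eq:region} holds.\hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Theorem \ref{th:classical}}

We use a version of the wringing argument of \cite{ahlswede}. Write $s=s_{[L]}$, and denote conditional total correlation by
\begin{equation*}
C(V_1,\dots,V_r|T)=\sum_jH(V_j|T)-H(V_1,\dots,V_r|T).
\end{equation*}
This is the conditional relative entropy between the joint law and the product of its marginals.

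\begin{itemize}
\item \textit{Setup:} Take unassisted codes that achieve the given point. The derivations of \eqref{eq:corr} and \eqref{eq:modular} hold with $W$ in place of $Q$. Since the sets are disjoint,
\begin{equation*}
C(M_{S_1},\dots,M_{S_r}|W)=n\epsilon_n,\qquad\epsilon_n\to0.
\end{equation*}
Choose positive integers $k=o(n)$ with $n\epsilon_n/k\to0$. Let $J=(J_1,\dots,J_n)$ be an independent uniform permutation of $[n]$. Let $T_i$ consist of $W$, $J$ and the actions $Y_{S_j,J_b}$ for $j\le r$ and $b<i$.

\item \textit{Nearly independent actions:} By data processing, the total correlation given $(W,J)$ of the $r$ vectors $(Y_{S_j,J_b})_{b\le k}$ is at most $n\epsilon_n$. Expand each entropy by the chain rule. Since conditioning reduces entropy,
\begin{equation*}
\sum_{i\le k}C(Y_{S_1,J_i},\dots,Y_{S_r,J_i}|T_i)\le n\epsilon_n.
\end{equation*}
Fix an $i\le k$ with the smallest term, and put $X=X_{J_i}$, $V_j=Y_{S_j,J_i}$ and $T=T_i$. By Pinsker's inequality, the law of $(V_1,\dots,V_r)$ given $T$ is, on average, within $o(1)$ of the product of its marginals.

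Given $W$ and $J_1,\dots,J_{i-1}$, the actions in $T$ form at most $rk$ bits. Their mutual informations with the individual remaining source symbols thus sum to at most $rk\log2$. The position $J_i$ is uniform among the remaining ones, so
\begin{equation*}
I(X;T)\le\frac{rk\log2}{n-k}\to0.
\end{equation*}
Consequently $\E\big|\E[X|T]\big|\to0$.

\item \textit{The posterior mean:} Let $\hat X=\E[X|M,W,J]$. Then
\begin{equation*}
\E\varphi(\hat X^2)=\frac1n\sum_{b=1}^nI(X_b;M,W)\le\varphi(s)+o(1),
\end{equation*}
so $\E\hat X^2\le s+o(1)$ by Jensen's inequality. Also $\E|\hat X|\ge|\rho_{[L]}|\ge\sqrt s-o(1)$. Expanding the square gives $\E(|\hat X|-\sqrt s)^2\to0$.

\item \textit{Performance analysis:} For $c_1,\dots,c_r>0$, let
\begin{equation*}
\beta(c)=\max\E\Big|\sum_jc_j(\xi_j-\E\xi_j)\Big|.
\end{equation*}
The maximum is over independent, possibly biased signs $\xi_j$, and it is attained by compactness. Put $\Sigma=\sum_jc_j(V_j-\E[V_j|T])$, a bounded function of $(M,W,J)$. By \eqref{eq:corr} and the two preceding steps,
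\begin{align*}
\sum_jc_j\sqrt{s_{S_j}}&\le\E\Big[X\sum_jc_jV_j\Big]+o(1)\\
&=\E[\hat X\Sigma]+o(1)\\
&\le\sqrt s\,\E|\Sigma|+o(1)\\
&\le\sqrt s\,\beta(c)+o(1).
\end{align*}
Letting $n\to\infty$,
\begin{equation}\label{eq:beta}
\sum_jc_j\sqrt{s_{S_j}}\le\sqrt s\,\beta(c).
\end{equation}
In particular $s>0$.

The Cauchy--Schwarz inequality gives $\beta(c)^2\le\sum_jc_j^2$. Equality would require unbiased signs and a constant $|\sum_jc_j\xi_j|$. This is impossible, because $|\sum_jc_j-2c_1|<\sum_jc_j$ for $r\ge2$. Taking $c_j=\sqrt{s_{S_j}}$ in \eqref{eq:beta} now proves \eqref{eq:strict}.

Finally, take all $c_j=1$. The variables $\zeta_j=\xi_j-\E\xi_j$ satisfy $\E|\zeta_j|^3\le2\E\zeta_j^2$ and $\sum_j\E\zeta_j^2\le r$. Lemma~\ref{lem:clt} (in the Appendix) gives $\beta(c)\le\sqrt{2r/\pi}+2$, and \eqref{eq:pi} follows from \eqref{eq:beta}.\hfill$\blacksquare$
\end{itemize}

\section{Appendix}

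The first lemma is a soft-covering variant of the multipartite convex splitting of \cite{cgb}. We give a direct proof.

\begin{lemma}\label{lem:cover}
Let $V_1,\dots,V_L$ be independent and finite-valued. Let $K(V_1,\dots,V_L)$ be a Hermitian matrix with mean $\Id$, and put $K^S=\E[K|V_S]$. Take mutually independent copies $V_l(m_l)$ of $V_l$, $m_l\in[N_l]$. Let $G$ be the average of $K(V_1(m_1),\dots,V_L(m_L))$ over all $m$. Then, for $1<\alpha\le2$ and $N_S=\prod_{l\in S}N_l$,
\begin{equation*}
\E\|G-\Id\|_1\le\sum_{S\ne\emptyset}4^{|S|}\big(N_S^{1-\alpha}\,\E\|K^S\|_\alpha^\alpha\big)^{1/\alpha}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
For a random matrix $F$, put $\|F\|_*=(\E\|F\|_\alpha^\alpha)^{1/\alpha}$. This is a norm, and it dominates $\E\|F\|_1$. For $1<\alpha\le2$, the Clarkson--McCarthy inequality \cite{mccarthy} states that
\begin{equation*}
\|B+C\|_\alpha^\alpha+\|B-C\|_\alpha^\alpha\le2\|B\|_\alpha^\alpha+2\|C\|_\alpha^\alpha.
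\end{equation*}
By induction, $\E\|\sum_j\xi_jB_j\|_\alpha^\alpha\le\sum_j\|B_j\|_\alpha^\alpha$ for independent uniform signs $\xi_j$. Let $F_1,\dots,F_N$ be i.i.d.\ with mean zero, and let $F'_j$ be independent copies. Jensen's inequality and symmetry give
\begin{equation}\label{eq:type}
\Big\|\sum_jF_j\Big\|_*\le\Big\|\sum_j\xi_j(F_j-F'_j)\Big\|_*\le2N^{1/\alpha}\|F_1\|_*.
\end{equation}

Define $\tilde K^S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}K^T$, so that
\begin{equation*}
K-\Id=\sum_{S\ne\emptyset}\tilde K^S.
\end{equation*}
The matrix $\tilde K^S$ depends only on $V_S$. It has mean zero in each of its arguments when the others are fixed. By Jensen's inequality, $\|\tilde K^S\|_*\le2^{|S|}\|K^S\|_*$.

The contribution of $\tilde K^S$ to $G-\Id$ is its average over the $N_S$ values of $m_S$. Apply \eqref{eq:type} to the indices $m_l$, $l\in S$, one at a time, each time conditioning on the variables with other values of $l$. This bounds the norm of the average by $2^{|S|}N_S^{1/\alpha-1}\|\tilde K^S\|_*$. Summing over $S$ gives the claim.
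\end{IEEEproof}

The next lemma is a weak form of Mrs.\ Gerber's lemma \cite{wz} with quantum side information and classical noise; see \cite{hr} for the general quantum problem. We derive it from Frenkel's integral formula \cite{frenkel}, by a computation close to those in \cite{ht}.

\begin{lemma}\label{lem:mgl}
Let $X^n$ be uniform on $\{\pm1\}^n$, and let $B$ be a quantum system correlated with it. Let $Z^n$ be $X^n$ multiplied by i.i.d.\ signs of mean $t\in(0,1]$ that are independent of $(X^n,B)$. Then
\begin{equation*}
\tfrac1nI(Z^n;B)\le\varphi(t^2)\,\psi\big(\tfrac1nI(X^n;B)\big).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
First let $n=1$. Write the states of $B$ given $X=\pm1$ as $\sigma\pm\delta$. The states given $Z=\pm1$ are $\sigma\pm t\delta$, so
\begin{equation*}
I(Z;B)=\tfrac12D(\sigma+t\delta\|\sigma)+\tfrac12D(\sigma-t\delta\|\sigma).
\end{equation*}
For states $\omega$ and $\sigma$, Frenkel's formula in the form of \cite[Cor.~2.3]{ht} reads
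\begin{equation*}
D(\omega\|\sigma)=\int_1^\infty\Big(\frac{\tr(\omega-\lambda\sigma)_+}{\lambda}+\frac{\tr(\sigma-\lambda\omega)_+}{\lambda^2}\Big)d\lambda,
\end{equation*}
where $(\cdot)_+$ is the positive part. For $v\ge0$, put $e_\pm(v)=\tr(\pm\delta-v\sigma)_+$. Both functions vanish for $v\ge1$, because $\pm\delta\le\sigma$. Substitute $\lambda=1+tv$ in the first term and $\lambda=1/(1-tv)$ in the second. This gives
\begin{equation*}
D(\sigma+t\delta\|\sigma)=t^2\int_0^1\Big(\frac{e_+(v)}{1+tv}+\frac{e_-(v)}{1-tv}\Big)dv.
\end{equation*}
Averaging with the same formula for $-\delta$, and writing $e=e_++e_-$, we get
\begin{equation}\label{eq:int}
I(Z;B)=t^2\int_0^1\frac{e(v)}{1-t^2v^2}\,dv.
\end{equation}

Since $\tr F_+=\max_{0\le P\le\Id}\tr PF$, the function $e$ is convex and nonincreasing. Choose for $P$ the projections onto the positive and the negative eigenspaces of $\delta$. They are orthogonal, so $e(v)\ge e(0)-v$. Thus minus the right derivative of $e$ is nonincreasing, lies in $[0,1]$, and vanishes for $v\ge1$. It therefore equals $\Pr(T>v)$ for some random variable $T\in[0,1]$, and $e(v)=\E(T-v)_+$.

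The function $v\mapsto\varphi(v^2)$ has second derivative $1/(1-v^2)$, and it vanishes at $0$ together with its first derivative. Taylor's formula turns \eqref{eq:int} into
\begin{equation*}
I(Z;B)=\E\varphi(t^2T^2),
\end{equation*}
where $T$ does not depend on $t$. At $t=1$, Jensen's inequality gives $\E T^2\le\psi(I(X;B))$. Convexity and $\varphi(0)=0$ give $\varphi(t^2T^2)\le T^2\varphi(t^2)$. This proves the case $n=1$.

For general $n$, use the chain rule, data processing, the case $n=1$ and the concavity of $\psi$:
\begin{align*}
I(Z^n;B)&=\sum_iI(Z_i;BZ^{i-1})\le\sum_iI(Z_i;BX^{i-1})\\
&\le\varphi(t^2)\sum_i\psi\big(I(X_i;BX^{i-1})\big)\\
&\le n\,\varphi(t^2)\,\psi\big(\tfrac1nI(X^n;B)\big).
\end{align*}
\end{IEEEproof}

\begin{lemma}[Sandwich theorem \cite{frank}]\label{lem:frank}
Let $f$ and $g$ be real functions on the subsets of $[L]$, with $g\le f$ and $f(\emptyset)=g(\emptyset)=0$. Suppose that $f$ is submodular, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Suppose that $g$ is supermodular, that is, $-g$ is submodular. Then some $w\in\mathbb R^L$ satisfies $g(S)\le w(S)\le f(S)$ for all $S$.
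\end{lemma}

\begin{lemma}[\cite{goldstein}]\label{lem:clt}
Let $\zeta_1,\dots,\zeta_r$ be independent, with mean zero and total variance $\sigma^2>0$. The $L^1$ distance between the distribution function of $\sum_j\zeta_j/\sigma$ and the standard normal one is at most $\sigma^{-3}\sum_j\E|\zeta_j|^3$. In particular,
\begin{equation*}
\E\Big|\sum_j\zeta_j\Big|\le\sigma\sqrt{2/\pi}+\sigma^{-2}\sum_j\E|\zeta_j|^3.
\end{equation*}
\end{lemma}

\end{document}
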